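\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{fullpage}
\newcommand{\keywords}[1]{\noindent\textbf{Keywords:} #1}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Consistency of Community Detection in General Hypergraphs via Likelihood Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypergraph embedding method of Zhen and Wang finds communities by minimizing a negative log-likelihood with a $K$-means penalty. This article gives a short proof of their consistency theorem. Markov's inequality, applied once to an average over the parameter space, bounds the Hellinger error and the fitted penalty together. A counting argument then gives the misclassification rate. The proof uses no net, entropy bound or external lemma. It attains the original rate, with diverging embedding dimension and number of communities, under a weaker condition on the tuning parameter. The theorem as originally printed needs four non-degeneracy conventions, which we make explicit and show by example cannot be dropped.
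\end{abstract}

\keywords{Hellinger affinity, latent space model, non-uniform hypergraph, penalized likelihood, sparse network}

\section{Introduction}

A hypergraph records which groups of entities interact, and community detection asks for a partition of the entities into classes that interact alike. Guarantees for this problem are known for spectral partitioning \citep{GD2017} and for tensor power iteration \citep{KSX2019}. \citet{ZW2023} take a likelihood approach, which accommodates hyperedges of different sizes and variation within a community. Their hypergraph embedding model (HEM) assigns a vector to each vertex, and these vectors are fitted under a $K$-means penalty. Their main result, Theorem~2 of that paper, bounds the fraction of misclassified vertices by $O_p(\epsilon_ns_n^{-1}\gamma_n^{-2})$. Here $\epsilon_n$ is the squared Hellinger rate, $s_n$ is the sparsity factor, and $\gamma_n$ is the separation between communities.

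The original argument starts from a large deviation inequality for the supremum of the penalized log-likelihood ratio outside a Kullback--Leibler neighborhood of the truth. It proceeds to a Hellinger bound and then to the clustering rate. The closest later work is \citet{ZWR2026}, on directed hypergraphs. They obtain the analogous Hellinger bound directly from likelihood ratios and a finite net, and go on to prove exact recovery for a different estimator, based on a fusion penalty. Both papers place their proofs in supplements that we have not seen, so our comparisons are with the arguments as the main texts describe them.

In this paper, we prove the theorem of \citet{ZW2023} in an averaging step and a counting step. The averaging step integrates the square root of the likelihood ratio over the parameter space. That space is convex, so it contains a shrunken copy of itself around every point, and the volume of this copy is known exactly. One bound on the integral therefore controls the likelihood everywhere. The counting step labels each estimated cluster by the true community of its best fitted vertex, and observes that every vertex mislabeled in this way has a large residual.

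These devices have earlier sources. Combining the Hellinger affinity with Markov's inequality goes back at least to \citet{BC1991}; see also \citet{KN2004}, and \citet{Zhang2006} for averages over a prior. Shrinking a convex set toward a point is an idea from online learning \citep{BK1999,HAK2007}. Counting vertices with large residuals is in the spirit of \citet[Lemma~5.3]{LR2015}, and the comparison of split communities with lost ones appears in \citet{GMZZ2018}. Separation between tensor slices is used by \citet{WZ2019} and \citet{LCL2020}.

Our contribution is to combine them into a proof that is simpler in three respects. First, a single integral replaces the large deviation inequality, or the net with its cardinality estimate and union bound. Second, the fitted penalty is kept in the basic inequality, so it needs no separate analysis. This also relaxes the lower bound on the tuning parameter from order $s_n^2\epsilon_n^{-1}\log s_n^{-1}$ to order $s_n$. Third, the counting step is deterministic and involves only entries that occur in the likelihood. It never aligns the estimated embedding with the true one. As a by-product, the proof removes the factor $\log n$ from the sparsity requirement.

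One qualification is needed. Read literally, the theorem of \citet{ZW2023} is false in some degenerate cases, and we prove it under four conventions that exclude them. Separation is measured on the real communities, the true partition is a $K$-means partition of the true embedding, every community is large enough to hold a hyperedge of maximal size, and $s_n$ does not approach one too quickly. Omitting any one of these admits a counterexample.

Section 2 fixes notation and Section 3 recalls the model and the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix and do not depend on Section 5.

\section{Preliminaries}

Fix an integer $m\ge2$ and write $[n]=\{1,\ldots,n\}$. Let $\cE$ be the family of non-empty subsets of $[n]$ with at most $m$ elements. A hypergraph is described by the indicators $a_e\in\{0,1\}$, $e\in\cE$, of its hyperedges. The number $N=|\cE|$, denoted by $\varphi(n,m)$ in \citet{ZW2023}, satisfies $n^2/2\le N\le n^m$. Each vertex lies in at most $n^{m-1}$ members of $\cE$.

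For $x_1,\ldots,x_m\in\mathbb{R}^r$, put $\langle x_1,\ldots,x_m\rangle=\sum_{l=1}^r x_{1l}\cdots x_{ml}$. Apply the Cauchy--Schwarz inequality to two of the vectors, and bound the coordinates of the others by their Euclidean norms. This gives
\begin{equation}\label{eq:cs}
|\langle x_1,\ldots,x_m\rangle|\le\|x_1\|\cdots\|x_m\|.
\end{equation}
We write $\sigma(\theta)=(1+e^{-\theta})^{-1}$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $m$ and on the constants $c_0,c_3,c_4$ introduced below.

\section{Community detection in hypergraph}

The model and the estimator in this section are those of \citet{ZW2023}, indexed by sets rather than by tuples.

\subsection{Hypergraph embedding}

Let $c_0\ge1$ be a constant, put $b=c_0^m$, and let $2\le r=o(n)$. An embedding is a matrix $\ba$ with one row for each vertex and one for a null vertex $n+1$. It ranges over
\[
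\cD=\big\{\ba\in\mathbb{R}^{(n+1)\times r}:\ \|\ba_i\|\le c_0\text{ for }i\in[n],\ \ba_{n+1}=r^{-1/2}\bm{1}_r\big\},
\]
a compact convex set of dimension $nr$. The associated tensor $\Theta$ has entries $\langle\ba_{i_1},\ldots,\ba_{i_m}\rangle$. For $e\in\cE$, let $\theta_e(\ba)$ be the entry indexed by the elements of $e$ together with $m-|e|$ copies of $n+1$.

Given $s_n\in(0,1]$, let $q_\theta$ be the Bernoulli mass function with $q_\theta(1)=s_n\sigma(\theta)$. Under HEM, the $a_e$ are independent with mass functions $q_{\theta_e^*}$, where $\theta_e^*=\theta_e(\ba^*)$ and $\ba^*\in\cD$ is the true embedding.

\subsection{Penalized log-likelihood objective}

For $K\ge2$ communities and a tuning parameter $\lambda_n>0$, the objective is $\cL_\lambda=\cL+\lambda_nJ$, where
\[
\cL(\ba)=-\frac1N\sum_{e\in\cE}\log q_{\theta_e(\ba)}(a_e),\qquad
J(\ba)=\min_{\substack{\psi:[n]\to[K]\\ C_1,\ldots,C_K\in\mathbb{R}^r}}\frac1n\sum_{i=1}^n\|\ba_i-C_{\psi_i}\|^2.
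\]
Throughout, $\hat\ba\in\cD$ is any estimator satisfying
\begin{equation}\label{eq:basic}
\cL_\lambda(\hat\ba)\le\cL_\lambda(\ba^*),
\end{equation}
such as a global minimizer, and $\hat\theta_e=\theta_e(\hat\ba)$. The estimated assignment $\hat\psi$ and centers $\widehat C_k$ are any that attain the minimum in $J(\hat\ba)$.

\section{Asymptotic theory}

Theorems 1 and 2 below correspond to the theorems with the same numbers in the arXiv version of \citet{ZW2023}. Each is preceded by the finite-sample inequality from which it follows.

\subsection{Consistency in estimating $\Theta^*$}

Estimation error is measured by the averaged squared Hellinger distance
\[
D^2(\ba)=\frac1N\sum_{e\in\cE}d^2\big(\theta_e(\ba),\theta_e^*\big),\qquad
d^2(\theta,\theta^*)=\sum_{a=0}^1\Big(\sqrt{q_\theta(a)}-\sqrt{q_{\theta^*}(a)}\Big)^2.
\]
The averaging step bounds it by the log-likelihood ratio, uniformly over $\cD$.

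\begin{proposition}\label{prop:avg}
For any $x>0$, with probability at least $1-e^{-x}$, all $\ba\in\cD$ and $t\in(0,1]$ satisfy
\begin{equation}\label{eq:avg}
D^2(\ba)\le\cL(\ba)-\cL(\ba^*)+4mbt+\frac{2nr}{N}\log\frac1t+\frac{2x}{N}.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:est}
Suppose $\lambda_nJ(\ba^*)<\epsilon_n/2$ and $nrN^{-1}\epsilon_n^{-1}\log\epsilon_n^{-1/2}\le1/64$. Then $N\epsilon_n\to\infty$, and for all large $n$,
\[
P\big(D^2(\hat\ba)+\lambda_nJ(\hat\ba)\ge\epsilon_n\big)\le\exp(-N\epsilon_n/16).
\]
Consequently, $D^2(\hat\ba)=O_p(\epsilon_n)$ and $n^{-m}\sum_{e\in\cE}(\hat\theta_e-\theta_e^*)^2=O_p(\epsilon_n/s_n)$.
\end{theorem}

Theorem \ref{thm:est} gives the original tail bound with explicit constants. It also retains the term $\lambda_nJ(\hat\ba)$, which is what community detection requires. As in \citet{ZWR2026}, the squared error is summed over the entries that enter the likelihood. There are $O(n^{m-1})$ other entries, all bounded by $b$, so $n^{-m}\|\widehat\Theta-\Theta^*\|_F^2=O_p(\epsilon_n/s_n+1/n)$. The original statement has no extra term for the full Frobenius norm, but Example 4 shows that one is needed in general.

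\subsection{Consistency in community detection}

Let $\psi^*:[n]\to[K]$ be the true assignment, with community sizes $n_k\ge1$, and write $n_{\min}$ and $n_{\max}$ for the smallest and largest size. The loss is
\[
\err(\psi^*,\hat\psi)=\min_{\pi}\frac1n\big|\{i:\pi(\hat\psi_i)\ne\psi_i^*\}\big|,
\]
where $\pi$ ranges over the permutations of $[K]$. Let $C_k^*$ be the mean of the rows $\ba_i^*$ with $\psi^*_i=k$. Let $\bar\ba\in\cD$ have rows $\bar\ba_i=C^*_{\psi_i^*}$ for $i\in[n]$, and put $J^*=n^{-1}\|\ba^*-\bar\ba\|_F^2$. The $k$-th slice of the core tensor is
\[
\cB_k^*=\big(\langle C_k^*,C_{k_2}^*,\ldots,C_{k_m}^*\rangle\big)_{k_2,\ldots,k_m\in[K]}.
\]

\begin{assumption}\label{as:A}
For a constant $c_3>0$ and a sequence $\gamma_n>0$, all $k\ne k'$ in $[K]$ satisfy $\|\cB_k^*-\cB_{k'}^*\|_F\ge c_3\gamma_nK^{(m-1)/2}$.
\end{assumption}

\begin{assumption}\label{as:B}
For a constant $c_4$, $n_{\max}\le c_4n_{\min}$.
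\end{assumption}

\begin{assumption}\label{as:C}
The true assignment attains the minimum in $J(\ba^*)$, that is, $J^*=J(\ba^*)$. Also, $n_{\min}\ge m$.
\end{assumption}

Assumptions \ref{as:A} and \ref{as:B} are those of \citet{ZW2023}, except that their core tensor formally has a further index for the null vertex. We omit that index, which agrees with the normalization $K^{(m-1)/2}$ and with the core tensor of \citet{ZWR2026}. Assumption \ref{as:C} is not printed in \citet{ZW2023}. Its first part says what makes $\psi^*$ the true assignment. Its second part follows from Assumption \ref{as:B} whenever $K\le n/(c_4m)$.

The counting step needs only Assumption \ref{as:B}. It is stated in terms of the separation that is visible in the likelihood,
\[
\Delta^2=\min_{i,j:\,\psi_i^*\ne\psi_j^*}n^{1-m}\sum_S\big(\theta_{S\cup\{i\}}(\bar\ba)-\theta_{S\cup\{j\}}(\bar\ba)\big)^2,
\]
where $S$ runs over the subsets of $[n]\setminus\{i,j\}$ with at most $m-1$ elements.

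\begin{proposition}\label{prop:count}
Under Assumption \ref{as:B}, every $\hat\ba\in\cD$ and its assignment $\hat\psi$ satisfy
\[
\Delta^2\err(\psi^*,\hat\psi)\lesssim s_n^{-1}D^2(\hat\ba)+J(\hat\ba)+J^*.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose the conditions of Theorem \ref{thm:est} and Assumptions \ref{as:A}--\ref{as:C} hold. For all large $n$, with probability at least $1-\exp(-N\epsilon_n/16)$,
\begin{equation}\label{eq:main}
\err(\psi^*,\hat\psi)\lesssim\frac{\epsilon_n}{\gamma_n^2}\Big(\frac1{s_n}+\frac1{\lambda_n}\Big).
\end{equation}
Hence $\err(\psi^*,\hat\psi)=O_p(\epsilon_ns_n^{-1}\gamma_n^{-2})$ whenever $s_n=O(\lambda_n)$. In particular, this rate holds if
\begin{equation}\label{eq:zw}
\liminf_{n\to\infty}\lambda_n\epsilon_ns_n^{-2}(\log s_n^{-1})^{-1}>0
\quad\text{and}\quad K=o(\gamma_n^2s_n\epsilon_n^{-1}),
\end{equation}
provided $s_n$ is bounded away from one or, more generally, $\epsilon_n=O(1-s_n)$.
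\end{theorem}

The conditions in \eqref{eq:zw} are the original ones, so the last sentence of Theorem \ref{thm:main} is the main theorem of \citet{ZW2023}. Both $r$ and $K$ may diverge, both $s_n$ and $\gamma_n$ may vanish, and \eqref{eq:main} needs neither condition in \eqref{eq:zw}. A smaller tuning parameter also permits more variation within communities. With $\lambda_n=s_n$, the spread $J(\ba^*)$ may be of order $\epsilon_n/s_n$, whereas \eqref{eq:zw} confines it to order $(\epsilon_n/s_n)^2/\log s_n^{-1}$.

Sharpening one Lipschitz constant in the same proof gives the following result.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:A}--\ref{as:C} hold, $\lambda_n=s_n$, and $\nu_n=Ns_n/(nr)\to\infty$. Then $\err(\psi^*,\hat\psi)=O_p\big(\gamma_n^{-2}\{J(\ba^*)+\nu_n^{-1}\log\nu_n\}\big)$.
\end{corollary}

For example, if $r$ and $\gamma_n$ are fixed and $J(\ba^*)\to0$, then $\hat\psi$ is consistent as soon as $s_n\gg n^{1-m}$, that is, as soon as the expected degrees diverge. The requirement in \citet{ZW2023} is $s_n\gg n^{1-m}\log n$.

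\section{Degenerate examples}

Each example below meets every hypothesis printed in Theorem 2 of \citet{ZW2023} and violates just one of our four conventions. In each, the conclusion of that theorem fails. We take $c_0=1$ and $\lambda_n=\epsilon_n^{-1}s_n^2\log s_n^{-1}$, and let $n$ be a large multiple of $40$. The conditions of Theorem \ref{thm:est} and \eqref{eq:zw} follow by substituting the stated values.

\medskip\noindent\textbf{Example 1} (separation through the null vertex).
Let $m=3$, $r=K=2$, $s_n=n^{-3/2}$ and $\epsilon_n=n^{-7/4}$. Take two communities of equal size, with rows $2^{-1/2}(1,-1)$ in the first and $(0,0)$ in the second. Then $J(\ba^*)=0$, and $\theta_e^*$ equals $2^{-1/2}$ if $e$ is a pair inside the first community and zero otherwise. If the null index is included in $\cB_k^*$, Assumption \ref{as:A} holds with $\gamma_n=1$, and the claimed error is $O_p(n^{-1/4})$. However, only $O_p(n^{1/2})$ hyperedges have size two. With probability tending to one, each community therefore has $n/8$ vertices that lie in none of them. Exchanging the rows of these two groups changes neither $\cL$ nor $J$. The resulting $\hat\ba$ satisfies \eqref{eq:basic} and has error $1/4$.

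\medskip\noindent\textbf{Example 2} (labels that do not attain $J(\ba^*)$).
Let $m=r=K=2$, $s_n=1/2$, $\epsilon_n=n^{-1/2}$ and $\gamma_n=1$. Give half of the vertices the row $(1,0)$ and the rest $(-1,0)$, so that $J(\ba^*)=0$. Let $\psi^*$ follow this split, except on a tenth of each half. The centers $(\pm0.8,0)$ satisfy Assumption \ref{as:A}, yet $\hat\ba=\ba^*$ has error $1/10$.

\medskip\noindent\textbf{Example 3} ($s_n$ too close to one).
Let $m=r=K=2$, $s_n=\exp(-n^{-2})$, $\epsilon_n=n^{-1/2}$ and $\gamma_n=1$, so that $\lambda_n\le n^{-3/2}$. Use each of the four rows $2^{-1/2}(\pm1,\pm1)$ for $n/4$ vertices. Their mean squared distance from any line is at least $1/2$, and any two centers lie on a line. Hence $J(\ba^*)=1/2$, attained by splitting according to either coordinate. Both splits satisfy Assumptions \ref{as:A}--\ref{as:C}, and their distance in $\err$ is $1/2$. So any $\hat\psi$ has error at least $1/4$ for one of them.

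\medskip\noindent\textbf{Example 4} (communities with fewer than $m$ vertices).
Let $m=5$, $r=3$, $K=n-1$, $s_n=1/2$ and $\epsilon_n=n^{-7/2}$. Take
\[
\ba_1^*=\tfrac12(1,-1,0),\qquad\ba_2^*=\ba_3^*=(0,0,0),\qquad\ba_j^*=\tfrac12(1,1,j/n)\quad(4\le j\le n).
\]
The communities are $\{2,3\}$ and the remaining singletons, and $J(\ba^*)=0$. The slices of $\{1\}$ and $\{2,3\}$ differ by $1/16$ in at least $(n-3)^3$ entries. For $j\ge4$, the slice of $\{j\}$ differs from both by at least $1/16$ in $(n-3)^4$ entries, and from any other slice by at least $2^{-9}/n$ in $(n/2)^4$ entries. Thus Assumption \ref{as:A} holds with $\gamma_n=1/n$, and the claimed error is $O_p(n^{-3/2})$.

Obtain $\hat\ba$ by exchanging rows 1 and 2. Every $\theta_e$ with $e\cap\{1,2,3\}\ne\emptyset$ is zero before and after the exchange, so \eqref{eq:basic} holds with equality. But $\hat\psi$ groups vertex 1 with vertex 3, and its error is at least $1/n$. Moreover, the entries of $\Theta$ indexed by $(1,1,j_3,j_4,j_5)$ with $4\le j_3,j_4,j_5\le n$ change by $1/16$. Hence $n^{-5}\|\widehat\Theta-\Theta^*\|_F^2\gtrsim n^{-2}$, which is of larger order than $\epsilon_n/s_n$.

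\section{Conclusion}

Consistency of community detection under HEM follows from two elementary inequalities. The first uses independence of the hyperedges, convexity of the parameter space and a Lipschitz bound. The second uses the fact that vertices in the same estimated cluster share a center. Neither requires the embedding to be identifiable. Like the original theorem, our results concern estimators that satisfy \eqref{eq:basic}, and do not show that a particular algorithm finds one.

\appendix
\section{Technical proofs}

\begin{lemma}\label{lem}
Let $\ba,\bb\in\cD$, $e\in\cE$ and $a\in\{0,1\}$.
\begin{enumerate}
\item[(i)] $|\theta_e(\ba)|\le b$ and $|\theta_e(\ba)-\theta_e(\bb)|\le c_0^{m-1}\sum_{i\in e}\|\ba_i-\bb_i\|$.
\item[(ii)] Both $\log q_\theta(a)$ and $d^2(\theta,\theta^*)$ are $1$-Lipschitz functions of $\theta$.
\item[(iii)] $d^2(\theta,\theta^*)\gtrsim s_n(\theta-\theta^*)^2$ for $\theta,\theta^*\in[-b,b]$.
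\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:cs}, changing one row at a time. For (ii), write $\sigma=\sigma(\theta)$ and compute
\begin{equation}\label{eq:deriv}
\begin{gathered}
\partial_\theta\log q_\theta(1)=1-\sigma\in[0,1],\qquad
\partial_\theta\log q_\theta(0)=-\frac{s_n\sigma(1-\sigma)}{1-s_n\sigma}\in[-s_n,0],\\
\partial_\theta d^2(\theta,\theta^*)=-\sum_a\sqrt{q_\theta(a)q_{\theta^*}(a)}\;\partial_\theta\log q_\theta(a).
\end{gathered}
\end{equation}
The square roots in the last sum add up to $1-d^2(\theta,\theta^*)/2\le1$. For (iii), keep the term $a=1$ in the definition of $d^2$, and note that the derivative of $\sqrt{\sigma}$ has a positive minimum on $[-b,b]$.
\end{proof}

\subsection{The averaging step}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Put $F(\ba)=D^2(\ba)-\cL(\ba)+\cL(\ba^*)$. For a fixed $\ba$, write $d_e^2=d^2(\theta_e(\ba),\theta_e^*)$. By independence,
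\[
Ee^{NF(\ba)/2}
=\prod_{e\in\cE}\exp(d_e^2/2)\,E\sqrt{\frac{q_{\theta_e(\ba)}(a_e)}{q_{\theta_e^*}(a_e)}}
=\prod_{e\in\cE}\exp(d_e^2/2)\,(1-d_e^2/2)\le1.
\]
Let $\mu$ be the uniform probability measure on $\cD$. By Fubini's theorem and Markov's inequality, $\int e^{NF/2}\,d\mu\le e^x$ with probability at least $1-e^{-x}$.

On this event, take any $\ba\in\cD$ and $t\in(0,1]$. The set $(1-t)\ba+t\cD$ lies in $\cD$ by convexity, and its $\mu$-measure is $t^{nr}$. Passing from $\ba$ to a point of this set moves each row by at most $2c_0t$. By Lemma \ref{lem}(i) and (ii), it moves each $\theta_e$ by at most $2mbt$, and $F$ by at most $4mbt$. Therefore
\[
t^{nr}\exp\Big(\frac N2\big(F(\ba)-4mbt\big)\Big)\le\int e^{NF/2}\,d\mu\le e^x.
\]
Taking logarithms gives \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\eta=1/(16mb)$, and apply Proposition \ref{prop:avg} with $t=\min(\epsilon_n,\eta)^2$ and $x=N\epsilon_n/16$. The last three terms of \eqref{eq:avg} are then at most $\epsilon_n/4$, $\epsilon_n/8$ and $\epsilon_n/8$. For the middle one, this is the hypothesis if $\epsilon_n\le\eta$. If $\epsilon_n>\eta$, it holds for large $n$ because $nr/N\to0$. The same bound gives $N\epsilon_n\ge16nr\log\eta^{-2}\to\infty$. Now take $\ba=\hat\ba$, add $\lambda_nJ(\hat\ba)$ to both sides of \eqref{eq:avg}, and use \eqref{eq:basic}:
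\begin{equation}\label{eq:both}
D^2(\hat\ba)+\lambda_nJ(\hat\ba)
\le\cL_\lambda(\hat\ba)-\cL(\ba^*)+\frac{\epsilon_n}2
\le\lambda_nJ(\ba^*)+\frac{\epsilon_n}2<\epsilon_n.
\end{equation}
The bound on the squared error follows from Lemma \ref{lem}(iii) and $N\le n^m$.
\end{proof}

\subsection{The counting step}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Obtain $\tilde\ba$ from $\hat\ba$ by replacing row $i$ with $\widehat C_{\hat\psi_i}$ for each $i\in[n]$. The optimal center of a non-empty cluster is its mean, so $\tilde\ba\in\cD$. Define the residuals $R_e=\theta_e(\tilde\ba)-\theta_e(\bar\ba)$ and $w_i=\sum_{e\ni i}R_e^2$. By Lemma \ref{lem}(i),
\[
|R_e|\le|\hat\theta_e-\theta_e^*|+c_0^{m-1}\sum_{i\in e}\big(\|\hat\ba_i-\tilde\ba_i\|+\|\ba_i^*-\bar\ba_i\|\big).
\]
Square this and sum over $e$. Since each vertex lies in at most $n^{m-1}$ sets $e$, Lemma \ref{lem}(iii) gives
\begin{equation}\label{eq:w}
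\sum_{i=1}^nw_i\le m\sum_{e\in\cE}R_e^2\lesssim n^m\big(s_n^{-1}D^2(\hat\ba)+J(\hat\ba)+J^*\big).
\end{equation}

In each non-empty estimated cluster $l$, choose a representative $j$ with the smallest $w_j$, and set $g(l)=\psi_j^*$. Define $g(l)\in[K]$ arbitrarily for empty clusters. Let $U=\{i:g(\hat\psi_i)\ne\psi_i^*\}$. If $i\in U$ and $j$ represents its cluster, then $\psi_i^*\ne\psi_j^*$ while $\tilde\ba_i=\tilde\ba_j$. The terms involving $\tilde\ba$ thus cancel in $R_{S\cup\{i\}}-R_{S\cup\{j\}}$, and the definition of $\Delta$ gives
\[
n^{m-1}\Delta^2\le\sum_S\big(R_{S\cup\{i\}}-R_{S\cup\{j\}}\big)^2\le2w_i+2w_j\le4w_i.
\]
Hence $n^{m-1}\Delta^2|U|\le4\sum_iw_i$.

It remains to turn $g:[K]\to[K]$ into a permutation. Suppose $g$ omits $u$ values. The corresponding true communities lie inside $U$, so $un_{\min}\le|U|$. Also, at most $u$ values are taken more than once. Choose a permutation $\pi$ that agrees with $g$ at the preimage of every value taken exactly once. A vertex $i\notin U$ then satisfies $\pi(\hat\psi_i)=\psi_i^*$ unless $g$ takes the value $\psi_i^*$ more than once. Therefore
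\[
n\err(\psi^*,\hat\psi)\le|U|+un_{\max}\le(1+c_4)|U|,
\]
and \eqref{eq:w} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix vertices $i$ and $j$ in different communities, and labels $k_2,\ldots,k_m\in[K]$. Choose distinct vertices outside $\{i,j\}$ with these labels, one at a time. At each choice at most $m-1$ members of the required community are excluded. This leaves at least $n_{\min}-m+1\ge n_{\min}/m\ge n/(c_4mK)$ options. Each set $S$ of size $m-1$ has $(m-1)!$ orderings, so Assumption \ref{as:A} gives
\begin{equation}\label{eq:sep}
\Delta^2\ge\frac{(c_4mK)^{1-m}}{(m-1)!}\min_{k\ne k'}\|\cB_k^*-\cB_{k'}^*\|_F^2\gtrsim\gamma_n^2.
\end{equation}
On the event \eqref{eq:both}, we have $D^2(\hat\ba)<\epsilon_n$ and $J(\hat\ba)<\epsilon_n/\lambda_n$. Also $J^*=J(\ba^*)<\epsilon_n/\lambda_n$. Proposition \ref{prop:count} now yields \eqref{eq:main}.

Finally, assume \eqref{eq:zw}. By \eqref{eq:cs} and Assumption \ref{as:A}, $c_3\gamma_n\le2b$, so the condition on $K$ forces $\epsilon_n=o(s_n)$. If also $\epsilon_n=O(1-s_n)$, then $\epsilon_n=O(s_n(1-s_n))=O(s_n\log s_n^{-1})$. The condition on $\lambda_n$ in \eqref{eq:zw} therefore implies $s_n=O(\lambda_n)$.
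\end{proof}

\subsection{Removing the logarithm}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:deriv}, the two Lipschitz constants in Lemma \ref{lem}(ii) can be taken as $a+s_n$ and $2s_n$. The proof of Proposition \ref{prop:avg} then gives \eqref{eq:avg} with $2mb(\bar a+3s_n)t$ in place of $4mbt$, where $\bar a=N^{-1}\sum_ea_e$. Since $E\bar a\le s_n$, we have $\bar a=O_p(s_n)$. Take $t=1/\nu_n$ and $x=nr$, and argue as in \eqref{eq:both} with $\lambda_n=s_n$. This gives
\[
s_n^{-1}D^2(\hat\ba)+J(\hat\ba)\le J(\ba^*)+O_p(\nu_n^{-1}\log\nu_n).
\]
The claim follows from Proposition \ref{prop:count} and \eqref{eq:sep}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{BC1991}
Barron, A.~R. and Cover, T.~M. (1991).
\newblock Minimum complexity density estimation.
\newblock {\em IEEE Transactions on Information Theory}, 37(4):1034--1054.

\bibitem[Blum and Kalai(1999)]{BK1999}
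Blum, A. and Kalai, A. (1999).
\newblock Universal portfolios with and without transaction costs.
\newblock {\em Machine Learning}, 35(3):193--205.

\bibitem[Gao et~al.(2018)]{GMZZ2018}
Gao, C., Ma, Z., Zhang, A.~Y., and Zhou, H.~H. (2018).
\newblock Community detection in degree-corrected block models.
\newblock {\em The Annals of Statistics}, 46(5):2153--2185.

\bibitem[Ghoshdastidar and Dukkipati(2017)]{GD2017}
Ghoshdastidar, D. and Dukkipati, A. (2017).
\newblock Consistency of spectral hypergraph partitioning under planted partition model.
\newblock {\em The Annals of Statistics}, 45(1):289--315.

\bibitem[Hazan et~al.(2007)]{HAK2007}
Hazan, E., Agarwal, A., and Kale, S. (2007).
\newblock Logarithmic regret algorithms for online convex optimization.
\newblock {\em Machine Learning}, 69:169--192.

\bibitem[Ke et~al.(2019)]{KSX2019}
Ke, Z.~T., Shi, F., and Xia, D. (2019).
\newblock Community detection for hypergraph networks via regularized tensor power iteration.
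\newblock {\em arXiv preprint arXiv:1909.06503}.

\bibitem[Kolaczyk and Nowak(2004)]{KN2004}
Kolaczyk, E.~D. and Nowak, R.~D. (2004).
\newblock Multiscale likelihood analysis and complexity penalized estimation.
\newblock {\em The Annals of Statistics}, 32(2):500--527.

\bibitem[Lei et~al.(2020)]{LCL2020}
Lei, J., Chen, K., and Lynch, B. (2020).
\newblock Consistent community detection in multi-layer network data.
\newblock {\em Biometrika}, 107(1):61--73.

\bibitem[Lei and Rinaldo(2015)]{LR2015}
Lei, J. and Rinaldo, A. (2015).
\newblock Consistency of spectral clustering in stochastic block models.
\newblock {\em The Annals of Statistics}, 43(1):215--237.

\bibitem[Wang and Zeng(2019)]{WZ2019}
Wang, M. and Zeng, Y. (2019).
\newblock Multiway clustering via tensor block models.
\newblock {\em arXiv preprint arXiv:1906.03807}.

\bibitem[Zhang(2006)]{Zhang2006}
Zhang, T. (2006).
\newblock From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation.
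\newblock {\em The Annals of Statistics}, 34(5):2180--2210.

\bibitem[Zhen and Wang(2023)]{ZW2023}
Zhen, Y. and Wang, J. (2023).
\newblock Community detection in general hypergraph via graph embedding.
\newblock {\em Journal of the American Statistical Association}, 118(543):1620--1629. arXiv:2103.15035.

\bibitem[Zhu et~al.(2026)]{ZWR2026}
Zhu, G., Wang, H., and Ren, M. (2026).
\newblock Directed hypergraphs: Tensor representation, embedding modeling, and community detection.
\newblock {\em arXiv preprint arXiv:2611.29655}.

\end{thebibliography}

\end{document}
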